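# RANKING SHARED BOTTLENECKS WITH CONVEX LOSSES: THE PRICE OF CONVEXITY IN MULTICLASS CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-dimensional representation is usually trained by attaching an affine head and minimizing a convex loss, so the loss decides which representation is kept. We ask how well any convex loss, with any number of outputs, can make this decision. We work at the population level with $C$ equally likely classes.

For Gaussian classes with a common covariance, we determine the worst case for ranks $r\gg\log C$. Every convex loss can rate a representation at least as highly as one that is $C^{1/2-o(1)}$ times more accurate. A softmax loss with trained class weights never loses more than a factor $\sqrt C$. The two bounds match in the exponent along an entire curve of accuracy levels. For $r\gg\log^2C$, every convex loss can even rate vanishing accuracy at least as highly as accuracy $1/2-o(1)$.

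For spherical features with affine class probabilities, the answer is different. We give one explicit convex loss with $3C$ outputs whose global rank-$r$ minimizer retains a universal constant fraction of the best rank-$r$ improvement over guessing. No fixed balanced output code with a convex margin loss ranks representations within a constant factor in this model, and neither does softmax.

The impossibility results concern a choice between two given representations. The guarantees hold for every set of candidates.

## 1 INTRODUCTION

When all class scores depend on the same few features, a training loss has two jobs. It fits the classifier, and it selects the features. Anonymous (2026) studied the second job for squared loss on output codes. They showed that codes with matched conventional properties can select disjoint subspaces with different risks. They also showed that one-hot squared loss can retain an arbitrarily small part of the achievable improvement, and they left open how to obtain good selection and what happens beyond their spherical model.

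These failures could belong to particular codes, to squared loss, or to convex losses in general. We therefore ask: *can any convex loss with an affine head tell which of two bottlenecks classifies better, and if not, how large must its mistakes be?*

We consider two models with equally likely classes. In both, the Bayes rule given any linear bottleneck is affine, so a failure cannot be blamed on an insufficiently expressive head. Our contributions are as follows.

**The sharp price of convexity for Gaussian classes.** Suppose that the classes are Gaussian with a common covariance and that $r/\log C\to\infty$. For each $\beta\in(0,1)$, every convex loss can rate a rank-$r$ bottleneck of accuracy at most $2C^{-(2\sqrt\beta-\beta)}$ at least as highly as one of accuracy at least $C^{-\beta-o(1)}$ (Theorem 1). This remains true if the code or the loss is optimized too. Softmax with trained class weights attains this curve at every rank (Theorem 3). The worst accuracy ratio, at $\beta=1/4$, is $\sqrt C$ up to lower-order terms in the exponent. Ordinary softmax can lose a factor of order $C/\log C$.

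**A convex loss that works at every rank in the spherical affine model.** In the model of Anonymous (2026), we construct a loss that depends only on $C$ and selects bottlenecks within a universal constant factor of the best improvement over guessing (Theorem 4). It adds $2C$ auxiliary outputs to one-hot regression. With many more outputs, the constant can be brought arbitrarily close to one (Proposition 5).

**A separation from the standard losses.** In the same model, no constant-factor ranking guarantee holds for any fixed balanced output code with a convex margin loss. The same is true of softmax and the usual multiclass hinge losses (Theorem 6).

### 1.1 Related work

**Losses that select representations.** The closest work is that of Nguyen et al. (2009) and Duchi et al. (2018), who characterize the losses that order quantizers as the zero-one loss does. Their heads are arbitrary measurable functions, and suitable convex losses then order representations exactly. We adopt their ordering question and show that affine heads change the answer. Convex calibration dimension also assumes unrestricted predictors (Ramaswamy & Agarwal, 2016). Results for restricted predictors compare classifiers within one hypothesis class (Ben-David et al., 2012; Long & Servedio, 2013; Awasthi et al., 2022). We instead compare representations, each evaluated with its best decoder.

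**Output coding and discriminant analysis.** Output codes originate in the reduction of multiclass problems to binary ones (Dietterich & Bakiri, 1995; Allwein et al., 2000). Under a bottleneck, Anonymous (2026) express accuracy through Gaussian width, an identity that we use. They also show that a real code built from the signal can select a prescribed subspace. Our losses are fixed before the signal is known. The suboptimality of Fisher's criterion is classical and has motivated weighted and directly optimized alternatives (Loog et al., 2001; Hamsici & Martinez, 2008). Theorem 1 limits all convex losses at once.

**Information theory and Gaussian processes.** For Gaussian classes, $C$ times the accuracy is the Shtarkov integral of the means. Mourtada (2023) characterizes its logarithm, and the capacity, up to constant factors. We need a comparison with sharp constants. Its form is familiar from strong converse exponents (Arimoto, 1973), and dimension-dependent Gaussian converses appear in Liu et al. (2020). Selection from a shared random codebook, used in Theorem 1, is an idea from channel simulation (Li & El Gamal, 2018). The sign identity in Theorem 6 is used in private mean estimation (Duchi, Jordan & Wainwright, 2018). Theorem 4 rests on the comparison theorem of Talagrand (1987), and its class weights are motivated by Fernique's functional (see van Handel, 2025).

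## 2 PROBLEM FORMULATION

**Bottlenecks and convex objectives.** The input is $X\in\mathbb R^d$, and the label $Y$ is uniform on $\{1,\dots,C\}$, with $C\ge2$. A *bottleneck* is an orthogonal projector $P$. Its *accuracy* $\alpha(P)$ is the best success probability of a classifier that sees only $PX$. Its *improvement* is $\Delta(P)=\alpha(P)-1/C$.

A *convex loss* with $n$ outputs consists of lower semicontinuous convex functions $\ell_1,\dots,\ell_C:\mathbb R^n\to(-\infty,\infty]$, each bounded below. A *convex objective* is a nonempty family $\mathcal L$ of convex losses, fixed independently of the distribution. It assigns to $P$ the value

$$J(P)=\inf_{\ell\in\mathcal L}\ \inf_{b,\Theta}\ \mathbb E\,\ell_Y(b+\Theta^\top PX).\tag{1}$$

A single loss is the basic case. Families also cover trained codes, temperatures, and class weights.

Training keeps the candidate with the smallest $J$. To succeed on every set of candidates, an objective must ensure that $J(P)\le J(Q)$ forces $P$ to be nearly as accurate as $Q$. Examples of candidate sets are two frozen encoders, or all projectors of rank $r$.

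**Gaussian classes.** Here $X=\mu_Y+G$, where $G$ is an independent standard Gaussian vector. Any common nonsingular covariance reduces to this case by whitening.

**The spherical affine model.** Here the input, written $U$, is uniform on the sphere of radius $\sqrt d$, and

$$\Pr(Y=c\mid U)=1/C+\langle a_c,U\rangle .$$

The columns of $A=[a_1,\dots,a_C]$ sum to zero and have norm at most $1/(C\sqrt d)$. Put $w(A)=\mathbb E\max_c\langle a_c,G\rangle$ and $\kappa_d=\sqrt d/\mathbb E\|G\|$. Theorem 2 of Anonymous (2026) states that

$$\Delta(P)=\kappa_d\,w(PA),\tag{2}$$

and that $\arg\max_c\langle a_c,PU\rangle$ attains this improvement.

Throughout, logarithms are natural unless marked, and $K$ denotes a universal constant that may change between occurrences.

## 3 THE PRICE OF CONVEXITY FOR GAUSSIAN CLASSES

We begin with the obstruction. Let $P$ and $Q$ project $\mathbb R^{2r}$ onto its first and last $r$ coordinates.

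**Theorem 1 (Every convex objective misranks).** *Let $C\to\infty$ and $r=r(C)$. In each regime below, there is a finite list of Gaussian problems on $\mathbb R^{2r}$ such that every convex objective has $J(P)\le J(Q)$ on at least one of them. Every problem on the list satisfies the stated bounds.*

*(a) If $r/\log C\to\infty$ and $\beta\in(0,1)$ is fixed, then*
$$\alpha(Q)\ge C^{-\beta-o(1)},\qquad \alpha(P)\le 2C^{-(2\sqrt\beta-\beta)}.$$

*(b) If $r/\log^2C\to\infty$, then $\alpha(Q)\ge\frac12-o(1)$ and $\alpha(P)=o(1)$.*

*Proof.* See Appendix A. □

The representation $Q$ separates all classes noisily. The representation $P$ merges them into a few well-separated clusters. For a suitable random clustering, a rescaled copy of $P$ has the same class means on average as $Q$, and it is less dispersed in convex order. Jensen's inequality then applies to every convex loss simultaneously.

To match this bound, we weight the classes. For a probability vector $p$, define the convex loss

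$$\ell^p_c(f)=Cp_c\Big(\log\sum_jp_je^{f_j}-f_c\Big),\qquad f\in\mathbb R^C.\tag{3}$$

Uniform $p$ gives ordinary softmax cross-entropy, up to an additive constant. Let $I_p(P)$ be the mutual information between the class and $PX$ when the class has law $p$. The *capacity* is $\operatorname{cap}(P)=\max_pI_p(P)$. We show that the family (3) has $J(P)=-\operatorname{cap}(P)$, so the following inequality controls its mistakes.

**Proposition 2 (Capacity and accuracy).** *For Gaussian classes with arbitrary means, in any dimension,*
$$\Big(\sqrt{\log C}-\sqrt{\log(1/\alpha(P))}\Big)^2\le\operatorname{cap}(P)\le\log\big(C\alpha(P)\big).$$

*Proof.* See Appendix B.1. The upper bound is classical. □

**Theorem 3 (Softmax with trained class weights is optimal).** *Let $\mathcal L$ be the family (3). For any Gaussian problem and any projectors with $J(P)\le J(Q)$ and $\alpha(Q)=C^{-\beta}$,*
$$\alpha(P)\ge C^{-(2\sqrt\beta-\beta)}\ge\alpha(Q)/\sqrt C.$$
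*A single extended-valued convex loss, with finitely many outputs, has the same guarantee up to a factor two.*

*Proof.* See Appendix B.2. □

Theorems 1 and 3 identify the optimal exponent at every accuracy level $C^{-\beta}$, $0<\beta<1$, when $r/\log C\to\infty$. The guarantee applies in particular to global training over all rank-$r$ projectors.

Training the weights matters. Let $C$ be even, and let one coordinate split the classes into two distant halves. Its uniform-prior information approaches $\log2$, and its accuracy is at most $2/C$. Let a second coordinate isolate $m=\lfloor C/(4\log C)\rfloor$ classes and merge the rest. Its information is at most $(m/C)(1+\log C)<\log 2$, while its accuracy approaches $(m+1)/C$. Ordinary softmax prefers the first coordinate and loses a factor of order $C/\log C$.

## 4 A CONVEX LOSS THAT TRACKS GAUSSIAN WIDTH

The obstruction in Theorem 1 uses well-separated clusters, which the spherical affine model excludes. In that model, convexity costs at most a constant.

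Our loss has three output blocks $s,z,t\in\mathbb R^C$. Write $\bar z$ for the mean of the entries of $z$, and define

$$V(z,t)=\max_{j\in\{0,1,\dots,\lfloor\log C\rfloor\}}\Big\{\sum_c\big(|z_c|-\sqrt j\,t_c\big)_+-e^{-j}\sum_ct_c\Big\},$$

$$\Omega(z,t)=\|t\|_1+C^2\,V(z,t)_+,$$

$$\ell^\star_c(s,z,t)=C^{-2}\|s-e_c\|_2^2+1-2(z_c-\bar z)+\Omega(z,t)^2.\tag{4}$$

The function $\Omega$ is convex and positively homogeneous. Taking $j=0$ shows that $\Omega\ge\|z\|_1$. Hence $\ell^\star$ is finite, convex, and nonnegative. It takes $O(C\log C)$ operations to evaluate. Prediction uses $\arg\max_cs_c$.

**Theorem 4 (Constant-factor selection at every rank).** *There is a universal $c_0>0$ such that, in every spherical affine problem, the loss (4) satisfies*
$$J(P)\le J(Q)\ \Longrightarrow\ \Delta(P)\ge c_0\,\Delta(Q).$$
*This also holds with the block $s$ removed. For each $r\le d$, the expected loss (4) has a global minimizer among affine predictors with slope of rank at most $r$. Every such minimizer has accuracy at least*
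$$\frac1C+c_0\max_{\operatorname{rank}Q=r}\Delta(Q).$$

*Proof.* See Appendix C.1–C.3. □

The construction imitates a classifier. The entry $t_c$ stands for how often class $c$ is predicted, and the slope of $z_c/t_c$ stands for the mean input on which it is predicted. For an actual classifier, these means form a subgaussian family. The penalty $V$ enforces this property, and Talagrand's theorem shows that it suffices up to constants.

**Proposition 5.** *For every $C$, $d$, and $\varepsilon\in(0,1)$, there is an extended-valued convex loss with finitely many outputs such that $J(P)\le J(Q)$ implies $\Delta(P)\ge(1-\varepsilon)\Delta(Q)$ in every spherical affine problem of dimension $d$.*

*Proof.* See Appendix C.4. □

## 5 OUTPUT CODES AND CLASS SCORES DO NOT SUFFICE

The loss (4) uses more than one output per class and stores class weights in its intercept. We show that both features matter. Write $\bar\ell=C^{-1}\sum_c\ell_c$.

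**Theorem 6.** *Let $r\ge2$, $C\ge(r+1)2^r$, and $d=2r$. Let $\ell$ be a single finite-valued convex loss. Under either condition below, some spherical affine problem has rank-$r$ projectors with $J(P)\le J(Q)$, $\Delta(Q)>0$, and $\Delta(P)\le\varepsilon_r\Delta(Q)$.*

*(a) The number of outputs is arbitrary, and either $\bar\ell$ is even or the head is restricted to $b=0$. Then $\varepsilon_r=3\pi\sqrt{\log(2r)/r}$.*

*(b) There are $C$ outputs, $\ell_{\pi(c)}(\pi f)=\ell_c(f)$ for all permutations $\pi$, and $\bar\ell$ attains its minimum. Then $\varepsilon_r=K/\sqrt{\log r}$.*

*Proof.* See Appendix D. □

Part (a) covers $\ell_c(f)=\sum_j\phi(M_{cj}f_j)$ for every balanced binary code $M$, of any length, and every finite nonnegative convex $\phi$. It also covers every finite-valued convex loss on the intercept-free predictors of Anonymous (2026). Part (b) covers softmax and the Crammer–Singer, Weston–Watkins, and one-versus-all hinge losses.

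## 6 DISCUSSION AND CONCLUSION

The limits of selection by convex training depend on the data model. In the spherical affine model, standard losses fail, and a better convex loss repairs the failure up to a constant. For Gaussian classes, no repair is possible. The worst-case ranking error is $C^{1/2-o(1)}$ once $r\gg\log C$, and training the class weights of softmax attains it.

The results have three limitations. First, they concern population objectives and give no efficient algorithm for the nonconvex search over subspaces. Second, Theorems 1 and 6 use two candidates. They rule out guarantees for arbitrary encoder classes, but they do not assert that the exact minimizer over all rank-$r$ subspaces is poor. Third, the single losses in Theorem 3 and Proposition 5 use exponentially many outputs. Whether polynomially many suffice remains open.

## A PROOF OF THEOREM 1

Put $\delta=2\sqrt{(\log C)/r}$. There are unit vectors $u_1,\dots,u_C\in\mathbb R^r$ with $\langle u_c,u_j\rangle\le\delta$ for $c\ne j$. Indeed, independent normalized sign vectors violate each of these fewer than $C^2/2$ constraints with probability at most $C^{-2}$, by Hoeffding's inequality.

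Fix an integer $N$ and $\varepsilon\in(0,1)$. Let $\varrho_N$ be the expected maximum of $N$ independent standard normals. Classically, $\varrho_N=\sqrt{2\log N}-o(1)$. Put $\kappa=\sqrt{1-\varepsilon^2}$ and $\rho=\kappa\varrho_N$.

**A comparison in convex order.** Draw independent standard Gaussian vectors $Z_1,\dots,Z_N\in\mathbb R^r$, and let $i(c)=\arg\max_i\langle Z_i,u_c\rangle$. Then
$$Z_{i(c)}=Mu_c+G^\perp,$$
where $M$ is a maximum of $N$ independent standard normals and $G^\perp$ is an independent standard Gaussian vector in $u_c^\perp$.

The maximum is a 1-Lipschitz function. The Clark–Ocone formula therefore represents $M-\varrho_N$ as $\int_0^1\langle\sigma_t,dB_t\rangle$, with $B$ a Brownian motion and $\|\sigma_t\|\le1$. Add $\int_0^1(1-\|\sigma_t\|^2)^{1/2}dB'_t$ for an independent Brownian motion $B'$. The added term has mean zero given $B$, and the sum is standard normal by Lévy's characterization. Jensen's inequality now gives, for every lower semicontinuous convex $\psi$ and an independent $G$,

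$$\mathbb E\,\psi(\kappa Z_{i(c)}+\varepsilon G)\le\mathbb E\,\psi(\rho u_c+G).$$

Let $\omega=(i(1),\dots,i(C))$, which takes finitely many values, and put $z^\omega_c=\mathbb E[Z_{i(c)}\mid\omega]$. Another application of Jensen's inequality yields

$$\sum_\omega\Pr(\omega)\,\mathbb E\,\psi(\kappa z^\omega_c+\varepsilon G)\le\mathbb E\,\psi(\rho u_c+G).\tag{5}$$

**The list of problems.** For each $\omega$ of positive probability, take the class means
$$\mu_c^\omega=\big((\kappa/\varepsilon)z_c^\omega,\ \rho u_c\big)\in\mathbb R^{2r}.$$
Write $X=(X_1,X_2)$. The value $J(Q)$ does not depend on $\omega$.

Fix any convex loss $\ell$ and affine map $f$. Apply (5) to $\psi=\ell_c\circ f$ and average over $c$. For some $\omega$,
$$\mathbb E\,\ell_Y(f(\varepsilon X_1))\le\mathbb E\,\ell_Y(f(X_2)).$$
Taking the infimum over $\ell\in\mathcal L$ and $f$ gives $\min_\omega J_\omega(P)\le J(Q)$.

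**Accuracy of $P$.** For fixed $\omega$, the vectors $z_c^\omega$ take at most $N$ values. The success probabilities of classes with a common mean sum to at most one. Hence $\alpha(P)\le N/C$.

**Accuracy of $Q$.** Predict $\arg\max_j\langle u_j,X_2\rangle$. Given $Y=c$, write $X_2=(\rho+\zeta)u_c+G^\perp$ with $\zeta$ standard normal. Then
$$\langle u_c-u_j,X_2\rangle=(1-\langle u_c,u_j\rangle)(\rho+\zeta)-\langle u_j,G^\perp\rangle.$$
Let $\bar\Phi$ be the standard normal tail. With probability at least $1-C\bar\Phi(\sqrt{2\log C})=1-o(1)$, all the variables $\langle u_j,G^\perp\rangle$ are below $\sqrt{2\log C}$. This event is independent of $\zeta$, so

$$\alpha(Q)\ge(1-o(1))\,\bar\Phi\Big(\frac{\sqrt{2\log C}}{1-\delta}-\rho\Big).\tag{6}$$

Take $\varepsilon=1/\log C$, so that $\rho=\sqrt{2\log N}-o(1)$ for both choices of $N$ below.

For (a), let $N=\lceil C^{(1-\sqrt\beta)^2}\rceil$. Since $\delta\to0$, the argument of $\bar\Phi$ in (6) is $(\sqrt\beta+o(1))\sqrt{2\log C}$. Thus $\alpha(Q)\ge C^{-\beta-o(1)}$, while $N/C\le2C^{-(2\sqrt\beta-\beta)}$.

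For (b), let $N=\lceil C\exp(-(\log C)^{1/3})\rceil$. Then $N/C\to0$ and $\rho=\sqrt{2\log C}-o(1)$. Also $\delta\sqrt{\log C}\to0$. The argument of $\bar\Phi$ tends to zero, so $\alpha(Q)\ge1/2-o(1)$. □

## B PROOFS OF THE GAUSSIAN GUARANTEES

### B.1 Proof of Proposition 2

Work in the range of $P$, and write $\mu_c$ for the projected means and $\varphi_c$ for the class densities. Put $\alpha=\alpha(P)$ and $\Lambda=\log(C\alpha)\ge0$. Since $C\alpha=\int\max_c\varphi_c$, the function $q=e^{-\Lambda}\max_c\varphi_c$ is a probability density. For every prior $p$,
$$I_p\le\sum_cp_c\,\mathrm{KL}(\varphi_c\|q)\le\Lambda,$$
which proves the upper bound.

For the lower bound, partition the space into the decision cells of a Bayes classifier. Let $s_c$ be the $\varphi_c$-probability of cell $c$, and choose the prior $p_c=s_c/(C\alpha)$. Discard classes with $s_c=0$. Let $\nu_c$ be $\varphi_c$ conditioned on cell $c$. Then $\sum_cp_c\nu_c=q$, and

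$$D:=\sum_cp_c\,\mathrm{KL}(\nu_c\|\varphi_c)=\sum_cp_c\log(1/s_c)=H(p)-\Lambda,\tag{7}$$
where $H$ is Shannon entropy.

Let $\varphi_p=\sum_cp_c\varphi_c$ and $i_c=\log(\varphi_c/\varphi_p)$. On cell $c$ we have $\varphi_c=e^\Lambda q$. Therefore

$$\sum_cp_c\int i_c\,d\nu_c=\Lambda+\mathrm{KL}(q\|\varphi_p)\ge\Lambda,\qquad\sum_cp_c\int i_c\,\varphi_c=I_p.\tag{8}$$

Each $i_c$ is an affine function minus a log-sum-exp, so it is concave. Its gradient is $\mu_c-\widehat\mu(x)$, where $\widehat\mu(x)$ is the posterior mean of the class mean under the prior $p$. Thus
$$\sum_cp_c\int\|\nabla i_c\|^2\varphi_c=\operatorname{mmse}(1),$$
where $\operatorname{mmse}(\gamma)$ is the least mean squared error in estimating $\mu$ from $\sqrt\gamma\mu+G$ when $\mu=\mu_c$ with probability $p_c$.

We use two published facts.

- The I–MMSE formula states that $I_p=\frac12\int_0^1\operatorname{mmse}(\gamma)\,d\gamma$ (Guo et al., 2005). Since the integrand is nonincreasing, $\operatorname{mmse}(1)\le2I_p$.
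- The transport inequality of Talagrand (1996) gives couplings of $X_c\sim\varphi_c$ and $X_c'\sim\nu_c$ with $\mathbb E\|X_c'-X_c\|^2\le2\,\mathrm{KL}(\nu_c\|\varphi_c)$.

By concavity, $i_c(X_c')\le i_c(X_c)+\langle\nabla i_c(X_c),X_c'-X_c\rangle$. Average this inequality, and apply (8) and Cauchy–Schwarz, to obtain
$$\Lambda\le I_p+2\sqrt{I_pD}.$$
With (7), this gives $H(p)\le(\sqrt{I_p}+\sqrt D)^2$. Hence
$$\sqrt{I_p}\ge\sqrt{H(p)}-\sqrt{H(p)-\Lambda}\ge\sqrt{\log C}-\sqrt{\log C-\Lambda}.$$
The last step holds because $h\mapsto\sqrt h-\sqrt{h-\Lambda}$ is nonincreasing and $H(p)\le\log C$. Finally, $\log C-\Lambda=\log(1/\alpha)$. □

### B.2 Proof of Theorem 3

Put $q_c=p_ce^{f_c}/\sum_jp_je^{f_j}$. The expected loss (3) is
$$-\sum_cp_c\,\mathbb E[\log(q_c/p_c)\mid Y=c].$$
By Gibbs' inequality, it is at least $-I_p(P)$. Equality holds for the affine head $f_c(x)=\langle P\mu_c,x\rangle-\|P\mu_c\|^2/2$. Thus $J(P)=-\operatorname{cap}(P)$.

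If $J(P)\le J(Q)$, Proposition 2 gives
$$\log(C\alpha(P))\ge\operatorname{cap}(P)\ge\operatorname{cap}(Q)\ge(1-\sqrt\beta)^2\log C.$$
This is the first inequality. The second follows from $2\sqrt\beta-2\beta\le1/2$.

For a single loss, let $\eta=1/(2\log C)$. Let $\mathcal N$ be the probability vectors with denominator $\lceil C/\eta\rceil$. By rounding up, every $p$ admits $p'\in\mathcal N$ with $p'\ge(1-\eta)p$ coordinatewise. Mutual information is concave and nonnegative in the prior, so $\max_{p\in\mathcal N}I_p\ge\operatorname{cap}-1/2$.

We combine these losses by the standard perspective construction (Ceria & Soares, 1999). Use outputs $(t_p,f_p)_{p\in\mathcal N}$, and set
$$\ell_c=\sum_{p\in\mathcal N}t_p\,\ell_c^p(f_p/t_p)$$
when $t$ is a probability vector, and $\ell_c=\infty$ otherwise. At $t_p=0$, use the limiting value, which is nonnegative and vanishes at $f_p=0$. This is a convex loss.

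An affine function of a Gaussian vector that lies almost surely in a simplex is constant. Hence $t$ is constant for every head with finite expected loss, and $J(P)=-\max_{p\in\mathcal N}I_p(P)$. The preceding argument loses only a factor $e^{1/2}<2$. □

## C PROOFS FOR THE SPHERICAL AFFINE MODEL

Let $J_A$ be the value (1) for signal $A$, and define the *gain* $\Gamma(A)=J_0(I)-J_A(I)$. Symmetry gives $\mathbb E[U\mid PU]=PU$. A head that reads only $PU$ therefore has the same expected loss under $A$ as under $PA$. Under $PA$, Jensen's inequality shows that reading the remaining coordinates cannot help. Consequently,

$$J_A(P)=J_0(I)-\Gamma(PA).\tag{9}$$

The same argument applies to intercept-free heads. We use three further facts:

- $\chi:=\mathbb E|U_1|=\kappa_d\sqrt{2/\pi}$ lies in $[\sqrt{2/\pi},1]$.
- $\max_c\langle a_c,x\rangle\ge0$ for all $x$, because the columns sum to zero.
- Hence $w(A)\ge\max_c\|a_c\|/\sqrt{2\pi}$.

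Put $k=\min\{d,\lfloor\log_2C\rfloor\}$. We prove that the loss (4) satisfies

$$K^{-1}w(A)^2/k\le\Gamma(A)\le Kw(A)^2/k.\tag{10}$$

The block $s$ contributes $C^{-2}\|A\|_F^2\le2\pi w(A)^2/k$. It thus suffices to prove (10) for the gain $\Gamma_0$ of the other two blocks.

If $z$ has slope $B=[b_1,\dots,b_C]$, then $\mathbb E(z_Y-\bar z)=\langle A,B\rangle$. Since $\Omega$ is even in $z$, averaging the head with $(-z(-u),t(-u))$ does not increase $\mathbb E\Omega^2$. This removes the intercept of $z$ and the slope of $t$. Replacing $t$ by $|t|$ cannot increase $\Omega$. Therefore

$$\Gamma_0(A)=\sup_{B,\ t\ge0}\ \big\{2\langle A,B\rangle-\mathbb E\,\Omega(B^\top U,t)^2\big\}.\tag{11}$$

### C.1 Upper bound on the gain

We use the following form of Talagrand's theorem (van Handel, 2025, Theorem 1.1). There is a universal $L$ with this property. If $\xi$ is centered and $\Pr(|\langle\xi,v\rangle|>x)\le2e^{-x^2/2}$ for all unit $v$ and all $x\ge0$, then $\mathbb E\psi(\xi)\le\mathbb E\psi(LG)$ for all convex $\psi:\mathbb R^d\to\mathbb R$.

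Fix $B$ and $t\ge0$. Put $\omega^2=\mathbb E\Omega^2$ and $T=\sum_ct_c$. We may assume $\omega>0$, since otherwise $B=0$. Then $T\le\omega$ and $\mathbb EV(B^\top U,t)_+\le\omega/C^2$.

Given a unit vector $v$, choose orthonormal $v_1,\dots,v_k$ with $\sum_iv_i=\sqrt k\,v$. The event that all $\langle U,v_i\rangle$ are positive has probability $2^{-k}\ge1/C$. The mean of $U$ on this event is $\theta v$, where $\theta=\chi\sqrt k$. Jensen's inequality on this event gives

$$V(\theta B^\top v,t)\le\omega/C\qquad\text{for every unit }v.\tag{12}$$

Let $\xi$ take the value $\xi_c=\theta b_c/(t_c+\omega/C)$ with probability $p_c=(t_c+\omega/C)/(T+\omega)$. For $j\le q:=\lfloor\log C\rfloor$, inequality (12) yields
$$\mathbb E\big(|\langle\xi,v\rangle|-\sqrt j\big)_+\le\frac{e^{-j}T+\omega/C}{T+\omega}\le e^{-j}.$$
Since $p_c\ge1/(2C)$, the case $j=q$ also gives $|\langle\xi_c,v\rangle|\le\sqrt q+2e<\sqrt q+6$. Hence
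$$\Pr\big(|\langle\xi,v\rangle|\ge\sqrt j+6\big)\le e^{-j}\qquad\text{for all integers }j\ge0.$$
It follows that $\Pr(|\langle\xi,v\rangle|\ge x)\le2e^{-x^2/225}$. This is trivial for $x<12$, and otherwise we take $j=\lfloor(x-6)^2\rfloor$.

Apply the comparison theorem to $\xi/15$ multiplied by an independent random sign, with the even function $\psi(x)=\max_c\langle a_c,x\rangle+\max_c\langle a_c,-x\rangle$. We obtain $\mathbb E\max_c\langle a_c,\xi\rangle\le30Lw(A)$. Thus
$$\theta\langle A,B\rangle=(T+\omega)\sum_cp_c\langle a_c,\xi_c\rangle\le60L\,\omega\,w(A).$$
Maximizing over $\omega$ in (11) gives $\Gamma_0(A)\le(60Lw(A)/\theta)^2\le Kw(A)^2/k$.

### C.2 Lower bound on the gain

Let $h(G)=\arg\max_c\langle a_c,G\rangle$, with a fixed tie rule. Define
$$m_c=\mathbb E[G\,\mathbf 1\{h(G)=c\}],\qquad t_c=\Pr(h(G)=c)+1/C,\qquad\xi_c=m_c/t_c.$$
With $m=[m_1,\dots,m_C]$, we have $\langle A,m\rangle=w(A)$ and $\sum_ct_c=2$. Consider the Orlicz seminorm
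$$\|u\|_\psi=\inf\Big\{\sigma>0:\ \sum_c\tfrac{t_c}2\exp\big(\langle\xi_c,u\rangle^2/\sigma^2\big)\le2\Big\}.$$

**Size of the seminorm.** For a unit vector $v$, Jensen's inequality gives
$$t_c\,e^{\langle\xi_c,v\rangle^2/4}\le\mathbb E\big[\mathbf 1\{h(G)=c\}e^{\langle G,v\rangle^2/4}\big]+1/C.$$
The right sides sum to $\sqrt2+1<4$. Hence $\|u\|_\psi\le2\|u\|$. Since $t_c\ge1/C$, we also get $\|\xi_c\|\le2\sqrt{\log4C}$.

Put $R=4\sqrt{\log4C}$ and $S(u)=\sum_c\frac{t_c}2e^{\langle\xi_c,u\rangle^2/R^2}\ge1$. Then $\mathbb ES(G)\le\sqrt2$. By Jensen's inequality and $S^{1/S}\le2$, we have $\|u\|_\psi^2\le R^2S(u)$. Thus $\mathbb E\|G\|_\psi\le5\sqrt{\log4C}$.

Set $\sigma_0=11\sqrt{\log4C}$. Gaussian concentration for a 2-Lipschitz function gives $\Pr(\|G\|_\psi\ge\sigma_0+y)\le C^{-4}e^{-y^2/8}$. Integration yields
$$\mathbb E\big(\|G\|_\psi/\sigma_0-1\big)_+^2\le C^{-4}.$$
We may write $U=\mathbb E[\kappa_dG\mid G/\|G\|]$, so the same bound holds for $\|U\|_\psi/(\kappa_d\sigma_0)$. Also $\|U\|_\psi\le2\sqrt d$ always. With $\sigma=\min\{2\sqrt d,\kappa_d\sigma_0\}\le K\sqrt k$, we obtain

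$$\mathbb E\big(\|U\|_\psi/\sigma-1\big)_+^2\le C^{-4}.\tag{13}$$

**The penalty.** The inequality $2y\le e^{y^2}$ implies $(|x|-\sqrt j)_+\le\frac12e^{x^2-j}$. If $\|u\|_\psi\le\sigma$, then $z=m^\top u/\sigma$ therefore satisfies $V(z,t)\le0$, and in particular $\|z\|_1\le2$. The function $V$ is 1-Lipschitz in $z$ for the $\ell_1$ norm. Rescaling a general $u$ gives
$$V(m^\top u/\sigma,t)_+\le2\big(\|u\|_\psi/\sigma-1\big)_+.$$
By (13), $\mathbb E\,\Omega(m^\top U/\sigma,t)^2\le16$. Substituting $(\lambda m/\sigma,\lambda t)$ in (11) gives
$$\Gamma_0(A)\ge\sup_{\lambda\ge0}\{2\lambda w(A)/\sigma-16\lambda^2\}=\frac{w(A)^2}{16\sigma^2}.$$
This proves (10).

### C.3 Proof of Theorem 4

Equations (2), (9), and (10) give the ranking guarantee, with or without $s$.

The expected loss is continuous and coercive in the head's parameters, and the rank constraint is closed. A minimizer therefore exists. Let $P$ project onto the column space of its slope. Then $J(P)\le J(Q)$ for every $Q$ of rank at most $r$.

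The minimizer is also optimal among heads that read $PU$. Strict convexity of the first term of (4) forces $s(u)=\mathbf 1/C+A^\top Pu$. By (2), its prediction attains $\Delta(P)$. □

### C.4 Proof of Proposition 5

Consider the matrices with columns $m_c=\mathbb E[G\,\mathbf 1\{h(G)=c\}]$, as $h$ ranges over all classifiers. They form a bounded set, their columns sum to zero, and $w(A)=\max_m\langle A,m\rangle$. Since $w(A)\ge\|A\|_F/\sqrt{2\pi C}$, a finite net $m^1,\dots,m^n$ of this set satisfies $\max_i\langle A,m^i\rangle\ge(1-\varepsilon)w(A)$ for all $A$.

Use outputs $(t_i,f_i)\in\mathbb R\times\mathbb R^d$. Let $\ell_c=-\sum_i\langle m_c^i,f_i\rangle$ if $\sum_it_i\le1$ and $\|f_i\|\le\sqrt d\,t_i$ for all $i$. Let $\ell_c=\infty$ otherwise.

For a head with finite expected loss, compare the inputs $u$ and $-u$. This shows that the slopes $\Theta_i$ of the $f_i$ satisfy $\sum_i\|\Theta_i\|_{\rm op}\le1$. By the Sudakov–Fernique inequality, its gain is
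$$\sum_i\langle\Theta_i^\top A,m^i\rangle\le\sum_iw(\Theta_i^\top A)\le w(A).$$
Taking $t_i=1$ and $f_i(u)=u$ in the best block gives gain at least $(1-\varepsilon)w(A)$. Equations (2) and (9) finish the proof. □

## D PROOF OF THEOREM 6

We compare a cube of class coefficients with a much narrower signal that has at least the same gain. Write $u=(u',u'')\in\mathbb R^r\times\mathbb R^r$. Fix $\tau>0$ small enough that all posteriors below lie in $[1/(2C),3/(2C)]$. This is possible because the multipliers $\lambda$ chosen below do not depend on $\tau$.

### D.1 Linearization and the two signals

In case (b), $\bar\ell$ has a minimizer proportional to $\mathbf 1$, by symmetrization. Translate it to zero. Whenever intercepts are allowed, zero now minimizes $\bar\ell$.

Choose $g_c\in-\partial\ell_c(0)$. When intercepts are allowed, the sum rule lets us require $\sum_cg_c=0$. In case (b), averaging over permutations further gives $g_c=\zeta(e_c-\mathbf 1/C)$ for a scalar $\zeta$. Define
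$$D_c(f)=\ell_c(f)-\ell_c(0)+\langle g_c,f\rangle\ge0,\qquad D=\frac1C\sum_cD_c,\qquad g(x)=\sum_cx_cg_c.$$
The function $D$ is convex and vanishes at zero. When intercepts are allowed, it equals $\bar\ell-\bar\ell(0)$.

The head $f(u)=b+\Theta^\top u$ has gain $\Lambda-\mathbb E\,D_Y(f(U))$, where $\Lambda=\sum_c\langle g_c,\Theta^\top a_c\rangle$. The last expectation lies between $\frac12\mathbb ED(f(U))$ and $\frac32\mathbb ED(f(U))$. Applying the upper estimate to $f/3$ gives

$$\sup_f\{\Lambda/3-\tfrac12\mathbb ED(f(U))\}\le\Gamma(A)\le\sup_f\{\Lambda-\tfrac12\mathbb ED(f(U))\}.\tag{14}$$

**The cube.** Index a set $S$ of $2^r$ classes by $\sigma\in\{\pm1\}^r$. Let $A_S$ have columns $(0,\tau\sigma/\sqrt r)$ on $S$ and zero elsewhere. Then $w(A_S)=\tau\sqrt{2r/\pi}$. Denote the right side of (14) for $A_S$ by $\bar\Gamma(S)$. By Jensen's inequality, that supremum may be restricted to heads that read $u''$.

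**The narrow signal.** Let $x_1,\dots,x_m\in\{0,\pm1\}^C$, with $m\le r$, have disjoint supports and zero sums. For $\lambda>0$, let $A'$ have $j$th row $3\lambda\tau\sqrt{d/m}\,x_j^\top$ for $j\le m$, and zero rows otherwise. Since $\mathbb E\max_{j\le m}|G_j|\le\sqrt{2\log2m}$,

$$w(A')/w(A_S)\le3\lambda\sqrt{2\pi\log(2m)/m}.\tag{15}$$

For any vectors $b,f_1,\dots,f_m$, consider the head $b+\sum_ju_jf_j/\sqrt{md}$. Since $\sum_{j\le m}|u_j|\le\sqrt{md}$, its value is a convex combination of $b$ and the points $b\pm f_j$. All $2m$ of these points have the same expected weight, and $D(b)$ is at most their average value of $D$. The lower bound in (14) gives

$$\Gamma(A')\ge\frac1m\sum_{j=1}^m\Big[\lambda\tau\langle g(x_j),f_j\rangle-\frac{D(b+f_j)+D(b-f_j)}4\Big].\tag{16}$$

It suffices to find $A'$ and $S$ with $\Gamma(A')\ge\bar\Gamma(S)$ and with (15) at most $\varepsilon_r$. We then take $A=A'+A_S$, and let $P$ and $Q$ project onto $u'$ and $u''$. Equations (2) and (9) give the theorem.

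In each case below, $A'$ ranges over a finite set. It is therefore enough to match each head in the supremum defining $\bar\Gamma(S)$.

### D.2 Case (a)

If $D$ is even, then $\mathbb ED(b+\Theta^\top U)\ge\mathbb ED(\Theta^\top U)$. We may thus take $b=0$ under either hypothesis.

Choose disjoint class sets $S_0,\dots,S_r$ of size $2^r$, labeled so that $\bar\Gamma(S_0)$ is smallest. Fix $\gamma<\bar\Gamma(S_0)$. For each $j\ge1$, choose a head $\Theta_j^\top u''$ whose value in the supremum defining $\bar\Gamma(S_j)$ exceeds $\gamma$.

Let $x^j(u)$ have entries $\operatorname{sign}\langle\sigma,u''\rangle$ on $S_j$ and zero elsewhere. Its entries sum to zero. The identity $\mathbb E[\operatorname{sign}\langle\sigma,U''\rangle\,U'']=\chi\sigma/\sqrt r$ rewrites the value of this head as
$$\mathbb E\Big[\frac\tau\chi\big\langle g(x^j(U)),\Theta_j^\top U''\big\rangle-\frac{D(\Theta_j^\top U'')+D(-\Theta_j^\top U'')}4\Big]>\gamma.$$
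Choose an input at which the integrand exceeds $\gamma$. It supplies $x_j=x^j(u)$ and $f_j=\Theta_j^\top u''$.

With $m=r$, $b=0$, and $\lambda=1/\chi$, inequality (16) gives $\Gamma(A')>\gamma$. Since there are finitely many choices of $A'$, one has $\Gamma(A')\ge\bar\Gamma(S_0)$. The ratio (15) is at most $3\pi\sqrt{\log(2r)/r}$.

### D.3 Case (b)

Fix $S$. The concave functional defining $\bar\Gamma(S)$ is invariant under signed permutations acting jointly on $u''$ and $S$. It is also invariant under permutations of the other classes. By averaging, we may assume
$$f_\sigma(u)=\gamma+\beta+s\langle\sigma,u''\rangle/\sqrt r\quad(\sigma\in S),\qquad f_c(u)=\gamma\quad(c\notin S).$$
Then $\Lambda\le|\zeta s|\tau2^r$. Put $E=\mathbb ED(f(U))$. We must find $A'$ with $\Gamma(A')\ge|\zeta s|\tau2^r-E/2$. We use the fact that the symmetric convex function $D$ does not increase under doubly stochastic maps.

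Let $h=\lceil(\log_2r)/3\rceil$. Split the $r$ coordinates into $h$ blocks of sizes $r_i\ge r/(2h)$, and put
$$\theta=\chi\sum_i\sqrt{r_i/r}\ge\chi\sqrt{h/2}.$$

*Large intercept: $|\beta|\ge|s|\theta/2$.* Jensen's inequality gives $D(\gamma\mathbf 1+\beta\mathbf 1_S)\le E$. Choose $S'$ disjoint from $S$ and of the same size. In (16), take
$$m=1,\quad\lambda=2/\theta,\quad x_1=\mathbf 1_S-\mathbf 1_{S'},\quad b=\gamma\mathbf 1+\tfrac\beta2(\mathbf 1_S+\mathbf 1_{S'}),\quad f_1=\pm\tfrac\beta2x_1.$$
Both $b+f_1$ and $b-f_1$ are permutations of $\gamma\mathbf 1+\beta\mathbf 1_S$. Choose the sign so that $\langle g(x_1),f_1\rangle=|\zeta\beta|2^r$. Then (16) gives the required gain, and (15) is at most $K/\theta$.

*Small intercept: $|\beta|<|s|\theta/2$.* For almost every $u$, exactly $2^{r-h}$ vectors $\sigma$ make all $h$ block sums $\sum_i\sigma_iu_i''$ positive. The average of $\langle\sigma,U''\rangle/\sqrt r$ over these vectors has expectation $\theta$.

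Average the entries of $f(u)$ separately over these vectors, over their negatives, and over the rest of $S$. Move the three groups to fixed positions within $S$, and take the expectation over $U$. We obtain $D(v)\le E$ for
$$v=\gamma\mathbf 1+\beta\mathbf 1_S+s\theta x,$$
where $x$ is supported in $S$ and has $2^{r-h}$ entries of each sign.

Let $\bar v$ be the mean entry of $v$. The vector $v-\bar v\mathbf 1$ sums to zero. It has $2^{r-h}$ entries at least $|s|\theta/2$, and as many entries at most $-|s|\theta/2$. It therefore majorizes $(|s|\theta/2)x'$ for every permutation $x'$ of $x$. Hence
$$D\big(\bar v\mathbf 1\pm(|s|\theta/2)x'\big)\le E.$$

Choose $m=r$ permutations $x_j$ of $x$ with disjoint supports, which is possible because $C\ge r2^r$. In (16), take
$$b=\bar v\mathbf 1,\qquad f_j=\pm(|s|\theta/2)x_j,\qquad\lambda=2^h/\theta,$$
with signs chosen so that $\langle g(x_j),f_j\rangle=|\zeta s|\theta2^{r-h}$. This again gives the required gain. Since $2^h\le2r^{1/3}$, the ratio (15) is at most $K/\theta$.

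In both subcases, $K/\theta\le K'/\sqrt{\log r}$ for a universal $K'$. This completes the proof. □
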